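# ON THE CUT-OFF POINT FOR GROUP TESTING WITH COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $n$ objects, $k$ are essential, and they have to be found by adaptive queries. A group test tells whether a set contains an essential object. Fischer, Klasner, and Wegener proved that group tests on at most two objects beat individual testing in the worst case only if $k/n<1/3$. Is this cut-off caused by the small size of the queries or by their type? We admit one more query on two objects, the comparison, which tells whether they are of the same kind. Comparisons and individual tests alone save only a constant number of queries. We prove that comparisons and group tests of size at most 2 save a linear number of queries, in the worst case, at every density below $1/2$. No type of yes/no query has a larger cut-off point. If comparisons are restricted to objects not yet linked to a group test, the worst case cut-off point is exactly Ungar's statistical constant $\frac12(3-\sqrt5)$, even for group tests of arbitrary size.

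**Keywords:** Group testing, Cut-off point, Comparisons, Query learning, Search problems.

## 1. INTRODUCTION

Group testing goes back to Dorfman (1943), who proposed to examine pooled blood samples. Each of $n$ objects is essential (value 1) or non-essential (value 0), and a *group test* returns the disjunction of the values of a chosen set. Pooling pays only if essential objects are rare. Ungar (1960) made this precise for objects which are essential independently with probability $p$. If $p\ge p^*:=\frac12(3-\sqrt5)\approx0.382$, every strategy which always classifies all objects needs at least $n$ tests on average. For smaller $p$, tests can be saved.

In the combinatorial problem a learner knows the number $k$ of essential objects, or an upper bound on it, and the worst case is considered. Hu, Hwang, and Wang (1981) showed that individual testing can be beaten if $k/n<1/3$ and conjectured that this is best possible. Riccio and Colbourn (2000) proved that it cannot be beaten for large $n$ at densities above $1-\log_32\approx0.369$. See Aldridge (2019) for upper bounds at smaller densities. Fischer, Klasner, and Wegener (1999) proved the conjecture for group tests of size at most 2.

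One might read their theorem as saying that two objects are too few to profit from a small imbalance between essential and non-essential objects. We ask whether this is so, i.e., whether a cut-off point below $1/2$ remains if other yes/no questions about two objects are allowed. The most familiar such question is the *comparison*, which tells whether two objects have the same value.

Comparisons have been studied for the majority problem, e.g., by Saks and Werman (1991) and Aigner (2004). Mazumdar and Pal (2021) consider them for independent random objects, nonadaptive learners, and a small error probability. There they save only $\Theta(n/\log n)$ queries, and linear savings are obtained from parity queries on more than two objects. In the worst case, comparisons and individual tests are almost useless. Suppose that $k\le\alpha n$ is promised and that in fact $k=0$. Then each component of the graph of comparisons with at most $\alpha n$ objects needs an individual test. Hence, at least $n-1/\alpha$ queries are asked.

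We say that a class of strategies has the *cut-off point* $\alpha^*$ if, under the promise $k\le\alpha n$, the worst case number of queries is $n-\Omega(n)$ for each $\alpha<\alpha^*$ and $n-o(n)$ for each $\alpha>\alpha^*$. There are at least $2^{n-1}$ sets of size at most $n/2$, so $\alpha^*\le1/2$ for all types of yes/no queries. Our strategies are deterministic and do not use $k$. Hence, our upper bounds also hold if $k$ is known exactly.

Our main result is that group tests of size at most 2 together with comparisons have the cut-off point $1/2$. In Section 2 we use comparisons to give weights to objects and obtain a simple strategy for all densities below $p^*$. In Section 3 we show that strategies of this kind cannot get beyond $p^*$. In Section 4 we reduce the worst case problem to a problem on dependent random bits. This problem is solved in Section 5. We finish with some open questions.

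## 2. A LEARNING STRATEGY BASED ON WEIGHTS

Let $0<\alpha\le1/2$. The *excess* of a set of $m$ objects, $j$ of them essential, is $j-\alpha m$. If the set is classified with $q$ queries, the *gain* of the learner is $m-q$. Our aim is that the adversary can prevent a gain only by accepting a large excess.

An object is *fresh* if it has not been used. The following procedure produces an object which counts like $W$ objects. Its counter is borrowed from the majority vote algorithm of Boyer and Moore (1991).

**Algorithm 1:** The input is an integer $W\ge1$, called the weight.

a) Choose a fresh object $z$ as leader and set the counter to 1.

b) While the counter is neither 0 nor $W$, compare a fresh object with $z$. Increase the counter by 1 if they are equal and decrease it by 1 otherwise.

c) If the counter is $W$, return $z$. If it is 0, test $z$ individually and go to a).

If a fresh object is needed and none is left, the current leader, if any, is tested individually, and the call is *interrupted*. We use the same letter for an object and its value.

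**Lemma 1:** Let a call of Algorithm 1 consume $m$ objects.

i) If it returns $z$, it asks $m-1$ queries. The answers and the value of $z$ determine all $m$ objects, and their excess is at least $W(z-\alpha)$.

ii) If it is interrupted, it classifies the objects with $m$ queries, and their excess is at least $-\alpha W$.

**Proof:** Each object except a returned leader costs one query. Let $W'\in\{0,\dots,W\}$ be the final value of the counter. Apart from $W'$ objects equal to the last leader, the objects can be arranged in pairs with exactly one essential object each. Such a pair has excess $1-2\alpha\ge0$. $\square$

Now we run the pair strategy of Fischer, Klasner, and Wegener (1999) with two different weights $a$ and $b$.

**Algorithm 2:** Repeat the following until a call of Algorithm 1 is interrupted. Unless an object $v$ has been kept, produce $v$ with weight $b$. Produce $u$ with weight $a$. Ask the group test $\{u,v\}$.

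> **Case 1:** The answer is 0. Then $u=v=0$.
>
> **Case 2:** The answer is 1. Test $u$ individually.
>
> **Case 2.1:** $u=1$. Keep $v$ for the next pass.
>
> **Case 2.2:** $u=0$. Then $v=1$.

If an object $v$ is left at the end, test it individually.

**Theorem 1:** If $\alpha:=b/(a+b)\le p^*$, Algorithm 2 uses at most $n+1+(k-\alpha n)/b$ queries.

**Proof:** Table 1 follows from Lemma 1. It refers to the objects classified in one pass. In Case 2.1 we use that $(1-\alpha)^2\ge\alpha$ for $\alpha\le p^*$.

| Case | gain | lower bound on the excess |
|---|---|---|
| 1 | $+1$ | $-\alpha(a+b)=-b$ |
| 2.1 | $-1$ | $(1-\alpha)a=(1-\alpha)^2(a+b)\ge b$ |
| 2.2 | $0$ | $b-\alpha(a+b)=0$ |

Table 1: Gain and excess of one pass.

In each case the excess is at least $-b$ times the gain. The objects left at the end have gain 0 and excess at least $-\alpha(a+b)=-b$. Hence, the total gain $G$ satisfies $k-\alpha n\ge-b(G+1)$. The number of queries is $n-G$. $\square$

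For $a=5$ and $b=3$ the bound equals $\frac78n+\frac13k+1$. At $k=n/3$, where group tests of size at most 2 need $n-1$ queries, this is $\frac{71}{72}n+1$.

## 3. AN ADVERSARY STRATEGY AGAINST PLAIN LEARNERS

An object is *touched* if it has occurred in a group test or is connected to such an object by a path of earlier comparisons. A learner is *plain* if it compares only untouched objects. Its group tests may have any size. Algorithm 2 is plain.

**Theorem 2:** If $\alpha>p^*$ is fixed, a plain learner needs $n-O(\sqrt n)$ queries under the promise $k\le\alpha n$. The cut-off point for plain learners equals $p^*$.

**Proof:** The second statement follows from the first one and Theorem 1, since $b/(a+b)$ can be chosen arbitrarily close to $p^*$.

Let a plain learner ask at most $T$ queries under the promise. We turn it into an ordinary group testing strategy for independent bits $\xi_1,\dots,\xi_n$ which equal 1 with probability $p^*$.

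An adversary keeps a partition of the objects into classes of equal value. At the beginning all classes are *open* singletons. To *close* a class means to assign the first unused $\xi_j$ to it as its value. Several classes are closed in a fixed order. The adversary has access to the $\xi_j$ only by group tests and answers as follows.

**Case 1** A group test. All open classes which meet the query set are closed. The answer is obtained by one group test on the $\xi_j$.

**Case 2** A comparison of objects in open classes. The answer is "equal". If the classes are different, they are united. If the union has at least $\sqrt n$ objects, it is closed and its value is tested.

**Case 3** A comparison involving a closed class. If the other class is open, it is closed and its value is tested. Then the true answer is given.

Each closed class consists of touched objects or has a tested value. Since the learner is plain, the adversary knows both values in Case 3. All classes have fewer than $2\sqrt n$ objects.

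We stop when the learner stops or the answers contradict the promise. At most $T$ queries have been asked by then. The remaining classes are closed, which defines an input $x$ consistent with all answers. Finally, each $\xi_j$ whose value does not follow from the tests so far is tested individually.

Let $U$ be the number of unions, so that there are $N=n-U$ classes. The other queries cause at most $T-U$ tests, the large unions at most $\sqrt n$ tests, and the unused $\xi_j$ exactly $U$ tests. These are at most $T+\sqrt n$ tests.

We claim that no further test is needed if $x$ has at most $\alpha n-2\sqrt n$ ones. Otherwise, some $\xi'\ne\xi=(\xi_1,\dots,\xi_N)$ is consistent with the tests. If $\xi'_j>\xi_j$ for some $j$, then $\xi_j$ has occurred in no test with answer 0. In this case we replace $\xi'$ by the consistent vector which differs from $\xi$ only at position $j$. If there is no such $j$, then $\xi'\le\xi$. In both cases we obtain a second input with at most $\alpha n$ ones and the same answers. This contradicts the correctness of the learner.

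Let $s_j$ be the size of the class with value $\xi_j$, and $s_j=0$ for $j>N$. Then $s_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. The number of ones of $x$ equals $p^*n+\sum_js_j(\xi_j-p^*)$. The terms of this sum have mean 0 and are uncorrelated, so its variance is at most $E\sum_js_j^2\le2n^{3/2}$. By Chebyshev's inequality, $x$ has more than $\alpha n-2\sqrt n$ ones with probability $O(n^{-1/2})$. Then at most $n$ further tests are made.

Altogether, the average number of tests is at most $T+O(\sqrt n)$. By Ungar's theorem it is at least $n$. $\square$

## 4. FROM DEPENDENT RANDOM BITS TO THE WORST CASE

By Theorem 2, a better learner has to compare objects which have been involved in group tests. It will use many different weights. Here we show that we do not have to find them by hand.

A *scheme* works on unknown bits $z_0,z_1,z_2,\dots$. It starts with $z_0$. In step $t\ge1$ it takes the new bit $z_t$ and asks one query, either a group test or a comparison, on $z_t$ and one earlier bit. The choice of the query and the decision to stop depend only on the earlier answers.

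After its last step $\tau$ the scheme asks some number $R\ge0$ of individual tests, after which $z_0,\dots,z_\tau$ have to be known. Thus, $\tau+1$ bits are classified with $\tau+R$ queries, and the gain is $g=1-R$. The scheme has *depth* $d$ if always $\tau\le d$.

A probability distribution on the bit sequences is *$\alpha$-sparse* for the scheme if
$$\Pr(z_t=1\mid\text{the answers of the steps }1,\dots,t-1)\le\alpha$$
whenever step $t$ is made. This resembles the semi-random sources of Santha and Vazirani (1986). But we condition only on the answers, so $z_t$ may even be a function of the earlier bits.

**Lemma 2:** Let $0<\alpha\le1/2$. Assume that a scheme of depth $d$ has an expected gain of at least $1/2$ for each $\alpha$-sparse distribution, and let $M=2(d+1)$. Then there is a deterministic learner, using group tests of size at most 2 and comparisons, which asks at most $n+M+(k-\alpha n)/M$ queries on each input with $k$ essential objects.

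**Proof:** A distribution $\mu$ on $\{0,1\}^{d+1}$ is $\alpha$-sparse iff
$$\sum_{z\text{ leads to }A}\mu(z)(z_t-\alpha)\le0$$
for each $t$ and each sequence $A$ of $t-1$ answers after which a step is made. Minimizing the expected gain under these constraints is a linear program. It is feasible (let all bits be 0), and its value is at least $1/2$. By the duality theorem there are numbers $w_A\ge0$ such that
$$g(z)+\sum_{t=1}^{\tau}w_{A_t}(z_t-\alpha)\ge\frac12\qquad\text{for all }z\in\{0,1\}^{d+1}.$$
Here $A_t$ consists of the first $t-1$ answers for $z$. Let $W_0=1$ and $W_t=\lfloor Mw_{A_t}\rfloor+1$. We multiply the inequality by $M$. Rounding and adding the term for $t=0$ change the left-hand side by at most $d+1=M/2$. Hence,
$$\sum_{t=0}^{\tau}W_t(z_t-\alpha)\ge-Mg(z)\qquad\text{for all }z.\tag{1}$$

The learner runs the scheme again and again and produces $z_t$ by Algorithm 1 with weight $W_t$. This is possible, since $W_t$ depends only on earlier answers. By Lemma 1 and (1), a complete run classifies its objects with gain $g(z)$ and excess at least $-Mg(z)$.

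In the last run the call for some $z_t$ is interrupted. Then $z_0,\dots,z_{t-1}$ are tested individually, so this run has gain at least $-d$. Its excess is at least $\sum_{s<t}W_s(z_s-\alpha)-\alpha W_t$. This is at least the left-hand side of (1) for the sequence $(z_0,\dots,z_{t-1},0,\dots,0)$ and, therefore, at least $-M$.

If $G$ is the total gain of the complete runs, we obtain $k-\alpha n\ge-M(G+1)$. The number of queries is at most $n-G+d\le n+d+1+(k-\alpha n)/M$. $\square$

## 5. THE CUT-OFF POINT FOR GROUP TESTS AND COMPARISONS

**Theorem 3:** Let group tests of size at most 2 and comparisons be allowed.

i) For $0<\varepsilon\le1/4$ there are a number $M=2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ and a learner which classifies each input with $k$ essential objects with at most
$$n+M-\frac{(\frac12-\varepsilon)n-k}{M}$$
queries.

ii) The cut-off point equals $1/2$.

iii) There is a constant $C$ such that, for large $n$, fewer than $n-1$ queries suffice if $k\le\frac n2-Cn\frac{(\log\log n)^2}{\log n}$.

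We construct a scheme which almost always ends without any individual test. We fix
$$\alpha=\tfrac12-\varepsilon,\qquad r=\frac{\alpha}{1-\alpha}\le e^{-4\varepsilon},\qquad K=\left\lceil\frac4\varepsilon\ln\frac1\varepsilon\right\rceil .$$
Then $K\ge23$ and $\varepsilon^{-1}\le K\le\varepsilon^{-3}$.

In Lemmas 3–5 the distribution is $\alpha$-sparse, and all bits beyond some fixed position are 0. Thus, the probability space is finite. Probabilities may be conditioned on any sequence of answers given before the procedure in question starts. We use sparseness only in the following form. If each step $t$ of a procedure is given a *stake* $w_t\ge0$ which depends only on earlier answers, then
$$E\sum_tw_t(z_t-\alpha)\le0.\tag{2}$$

**The chain.** A *literal* is a bit $z_i$ or its negation $\bar z_i$. The scheme keeps a list of literals, the *chain*, for which the answers imply
$$c_1\ge c_2\ge\dots\ge c_L .$$
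So the chain consists of ones followed by zeros, and the boundary is unknown. All bits taken so far are determined by the answers and the values of $c_1,\dots,c_L$. At the beginning the chain consists of $z_0$. If it becomes empty, the scheme stops with gain 1.

There are three operations, each of which preserves these properties. Let $c=c_L$ be the last literal.

- MIRROR replaces the chain by $\bar c_L\ge\dots\ge\bar c_1$. It needs no query and is not a step.
- COPY takes a new bit $z$ and compares it with the bit underlying $c$. If $z=c$, the step is *accepted* and $z$ is a *copy* of $c$. Otherwise, it is *refused*.
- TEST needs a copy $y$ of $c$. It takes a new bit $z$ and asks the group test $\{y,z\}$. If the answer is 0, then $c=z=0$, and $c$ is deleted (*pop*). If the answer is 1, then $c\ge\bar z$, and $\bar z$ is appended (*push*).

COPY makes negated literals available for group tests. A plain learner is not allowed to do this.

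Refusals and pushes are called steps *up*, and acceptances and pops steps *down*. If $c=0$, a step goes up iff $z=1$. Hence, zeros at the end of the chain tend to disappear. Ones cannot be popped, but MIRROR turns them into zeros. The difficulty is that the scheme does not know when it has reached the ones, and dependent bits can mislead it. We shall show that it is misled with probability less than $1/2$. Then, with positive probability, it is misled at neither end.

**Attempts.** An *attempt* tries to delete the last literal, called its *base*. Its state is a pair $(h,i)$, where $h$ is the number of literals behind the base. If the current last literal has received a copy during this attempt, then $i=*$. Otherwise, $i$ counts the refusals for this literal. The attempt starts in $(0,0)$ and follows Table 2. It *succeeds* in $(-1,*)$, where the base has been popped. It *fails* in $(K,0)$ and in the states $(h,K)$.

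| state $s$ | operation | state $s^+$ after a step up | state $s^-$ after a step down |
|---|---|---|---|
| $(h,i)$ | COPY | $(h,i+1)$ | $(h,*)$ |
| $(h,*)$ | TEST | $(h+1,0)$ | $(h-1,*)$ |

Table 2: The transitions of an attempt, $0\le h,i<K$.

If a pop does not end the attempt, the new last literal has a copy, since TEST has been applied to it before. The net effect of a successful attempt is the deletion of its base. A failed attempt appends at most $K$ literals.

**Lemma 3:** An attempt with base $c$ terminates, and its expected number of steps is at most $K^3$. If $c=1$, it fails. Moreover,
$$\Pr(\text{it fails and }c=0)\le r\Pr(c=1)+\varepsilon^{15}.$$

**Proof:** Let $D$ be the number of TEST steps and $B$ the number of those whose new bit is 1. Only literals of value 0 are popped, and a pushed literal has value 0 iff the new bit is 1. So there are at most $B+1$ pops. The number of pushes exceeds the number of pops by at most $K$. Hence, $D\le2B+K+2$. There are at most $K(D+1)$ COPY steps. Since only finitely many bits equal 1, the attempt terminates.

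By (2), $E(B)\le\alpha E(D)$, which gives $E(D)\le(K+2)/(2\varepsilon)\le K(K+2)/2$. The expected number of steps is at most $(K+1)(E(D)+1)\le K^3$. A base of value 1 is never popped, so in this case the attempt fails.

For the last claim we choose suitable stakes. Consider the Markov chain on the states of Table 2 which goes up with probability $\alpha$. Let $\varphi(s)$ be its probability of failing when started in $s$, and let $\varphi_0=\varphi(0,0)$.

A random walk on the integers which starts at 0 and goes up with probability $\alpha$ reaches $K$ with probability $r^K$. On average it makes $\alpha/(2\varepsilon)$ upward moves before it reaches $-1$. Hence, the Markov chain started in $(0,0)$ visits states of the form $(h,0)$ at most $1+\alpha/(2\varepsilon)\le1/(2\varepsilon)$ times on average. Each visit is followed by $K$ refusals with probability at most $\alpha^K\le r^K$. Therefore,
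$$\varphi_0\le r^K\left(1+\frac1{2\varepsilon}\right)\le\frac{e^{-4\varepsilon K}}{\varepsilon}\le\varepsilon^{15}.$$

The stake in state $s$ is $w(s)=\varphi(s^+)-\varphi(s^-)$. It is nonnegative, since each path from $s^+$ to success visits $s^-$. From $\varphi(s)=\alpha\varphi(s^+)+(1-\alpha)\varphi(s^-)$ we obtain
$$\varphi(s^+)-\varphi(s)=(1-\alpha)w(s),\qquad\varphi(s^-)-\varphi(s)=-\alpha w(s).\tag{3}$$

We return to the real attempt. Let $u_t=1$ if step $t$ goes up and $u_t=0$ otherwise. Let $F=1$ if the attempt fails and $F=0$ otherwise. By (3), $\sum_tw_t(u_t-\alpha)=F-\varphi_0$. Hence,
$$Y:=\sum_tw_t(z_t-\alpha)=F-\varphi_0-\sum_tw_t(u_t-z_t).$$
Call a step *critical* if the last literal has value 1 when the step is made. For all other steps $u_t=z_t$.

If $c=0$, all literals behind the base are 0. No step is critical, and $Y=F-\varphi_0$.

If $c=1$, let $\sigma_1=(0,0),\sigma_2,\dots,\sigma_m$ be the states in which the critical steps are made. Let $\sigma_{m+1}$ be the final state, so $\varphi(\sigma_{m+1})=1$. We claim for the $j$-th critical step $t$ that
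$$w_t(u_t-z_t)\le\frac{\varphi(\sigma_{j+1})-\varphi(\sigma_j)}{1-\alpha}.\tag{4}$$

**Case 1** $z_t=0$. The step is a refusal or pushes a literal of value 1. The last literal still has value 1, so $\sigma_{j+1}=\sigma_j^+$. By (3), both sides of (4) equal $w_t$.

**Case 2** $z_t=1$ and the step is a COPY. It is accepted, and $\sigma_{j+1}=\sigma_j^-$. Then (4) reads $-w_t\le-rw_t$, which holds since $r<1$.

**Case 3** $z_t=1$ and the step is a TEST. A literal of value 0 is pushed, and the left-hand side is 0. Either this literal is popped later and $\sigma_{j+1}=\sigma_j$, or the attempt fails before this happens and $\varphi(\sigma_{j+1})=1$. In both cases the right-hand side is nonnegative.

Summing (4), we obtain for $c=1$
$$Y\ge(1-\varphi_0)\left(1-\frac1{1-\alpha}\right)\ge-r.$$
Now (2) yields $0\ge E(Y)\ge\Pr(F=1,c=0)-\varphi_0-r\Pr(c=1)$. $\square$

**Rounds.** A *sweep* repeats attempts until one of them fails or the chain is empty. A *round* consists of a sweep, MIRROR, and another sweep. During a round the length of the chain never exceeds its initial value by more than $2K$.

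**Lemma 4:** A round which starts with length at most $3K^3-K$ ends with length at most $2K$ with probability at least $\varepsilon$.

**Proof:** Call a sweep *false* if it ends with a failed attempt whose base is 0. Consider one of the two sweeps, and let $f$ be the probability that it is false. It contains at most $3K^3$ attempts. An attempt with base 1 fails and ends the sweep. Hence, the events "the $j$-th attempt is made and has base 1" are disjoint from each other and from the event that the sweep is false. Summing Lemma 3 over the attempts, we obtain
$$f\le r(1-f)+3K^3\varepsilon^{15}.$$
Since $r/(1+r)=\alpha$ and $3K^3\varepsilon^{15}\le3\varepsilon^6\le\varepsilon/2$, we have $f\le\alpha+\varepsilon/2$. So with probability at least $1-2\alpha-\varepsilon=\varepsilon$ neither sweep is false.

Assume that this happens and that the chain does not become empty. The last attempt of the first sweep has base 1, so afterwards the chain contains at most $K$ zeros. After MIRROR it contains at most $K$ ones. Successful attempts do not change this number. The last attempt of the second sweep also has base 1. When it starts, the chain consists only of ones and has length at most $K$. It appends at most $K$ literals. $\square$

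**Probes.** A short chain is emptied by another procedure. A *probe* applies COPY. If this is refused, it applies MIRROR and COPY once more. As soon as a COPY is accepted, it applies TEST and ends. It also ends after two refusals. The probe *succeeds* if it pops a literal. Otherwise, it increases the length by at most 1.

**Lemma 5:** A probe on a nonempty chain succeeds with probability at least $\varepsilon$.

**Proof:** Let $c_1\ge\dots\ge c_L$ be the chain at the beginning. Let $y$, $y'$, and $z$ be the new bits of the first COPY, the second COPY, and the TEST, as far as these steps are made. Each COPY gets the stake 1. The TEST gets the stake 1 after the first COPY and the stake 2 after the second one. Let $Y$ be the sum in (2). Always $Y\ge-4\alpha$. If the probe does not succeed, there are three cases.

**Case 1** The first COPY is accepted. Then $y+z\ge1$ and $Y\ge1-2\alpha=2\varepsilon$.

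**Case 2** Only the second COPY is accepted. Then $y=\bar c_L\ge\bar c_1=y'$ and $y'+z\ge1$. Hence, $Y\ge2(y'+z)-4\alpha\ge4\varepsilon$.

**Case 3** Both are refused. Then $y+y'=\bar c_L+c_1\ge1$ and $Y\ge2\varepsilon$.

By (2), the success probability $\pi$ satisfies
$$0\ge2\varepsilon(1-\pi)-4\alpha\pi=2\varepsilon-(2-2\varepsilon)\pi.$$
Hence, $\pi\ge\varepsilon$. $\square$

**Algorithm 3:** Start with the chain $z_0$ and stop as soon as the chain is empty. Repeat the following *trial*.

a) While the length exceeds $2K$, perform a round. If it still exceeds $2K$ after $K^2$ rounds of this trial, give up and stop.

b) Perform probes until one of them does not succeed.

**Proof of Theorem 3:** i) Each trial starts with length at most $2K+1$. So each round starts with length at most $2K^3+1$, and Lemma 4 applies. The length never exceeds $3K^3$.

Let $\gamma=\varepsilon^{2K}$ and $d=\lceil7K^8/\gamma^2\rceil$. Our scheme follows Algorithm 3 for at most $d$ steps and then tests the bits underlying the remaining chain individually. Consider an $\alpha$-sparse distribution for this scheme. With $z_t=0$ for $t>d$ it is $\alpha$-sparse for Algorithm 3 without the step limit, which we analyze first. Whatever the earlier answers are, a trial has the following properties.

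- By Lemma 4, it gives up with probability at most $(1-\varepsilon)^{K^2}\le\varepsilon^{4K}=\gamma^2$.
- By Lemma 5, if it reaches b), it empties the chain with probability at least $\varepsilon^{2K}=\gamma$.
- It contains at most $6K^5$ attempts and $2K$ probes. By Lemma 3, its expected number of steps is at most $6K^8+6K\le7K^8$.

Each trial is the last one with probability at least $\gamma$, so the expected number of trials is at most $1/\gamma$. Hence, Algorithm 3 gives up with probability at most $\gamma$, and its expected number of steps is at most $7K^8/\gamma$. By Markov's inequality it makes more than $d$ steps with probability at most $\gamma$.

Thus, the scheme asks individual tests with probability at most $2\gamma$, and then at most $3K^3$ of them. Its expected gain is at least
$$1-6K^3\gamma\ge1-6K^3\,16^{-K}\ge\tfrac12 .$$
Lemma 2 gives the claimed bound with $M=2(d+1)$. We have $\log M=O(K\log(1/\varepsilon))=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

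ii) If $k\le(\frac12-2\varepsilon)n$, the learner of i) saves at least $\varepsilon n/M-M$ queries. This is $\Omega(n)$ for each fixed $\varepsilon$. Under the promise $k\le n/2$ there are at least $2^{n-1}$ inputs, so $n-1$ queries are necessary.

iii) Let $\varepsilon=\frac C2(\log\log n)^2/\log n$. If $C$ and $n$ are large enough, then $M\le n^{1/4}$ and $\varepsilon n/M-M>1$. $\square$

## 6. DISCUSSION

For queries on at most two objects, three cut-off points are now known. Group tests alone lead to $1/3$. Comparisons of untouched objects raise this to $\frac12(3-\sqrt5)$, so Ungar's average case constant also answers a worst case question. Unrestricted comparisons lead to $1/2$. Hence, the small size of the queries does not cause the cut-off at $1/3$. Our results do not decide the conjecture of Hu, Hwang, and Wang, which concerns group tests only.

If the question "are both objects essential?" is allowed as well, the roles of 0 and 1 can be exchanged. For known $k$ and arbitrary queries on two objects, a linear number of queries is then saved at every fixed density other than $1/2$. At $k=\lfloor n/2\rfloor$ the information theoretic bound is $n-O(\log n)$.

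Three questions remain. First, at density $\frac12-\varepsilon$ we save a fraction $2^{-O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ of the queries, while the information theoretic bound permits a fraction of order $\varepsilon^2$. We do not know whether a polynomial fraction is possible. Second, Theorem 2 is proved for learners which know only an upper bound on $k$. We expect that it remains true if $k$ is known exactly. Finally, one may replace the comparison by the question "is $u$ essential and $v$ non-essential?". Chains can still be built, but Algorithm 1 is no longer available, and we do not know the cut-off point.

## REFERENCES

[1] Aigner, M. (2004). Variants of the majority problem. Discrete Appl. Math. 137, 3–25.

[2] Aldridge, M. (2019). Rates of adaptive group testing in the linear regime. Proc. IEEE Int. Symp. on Information Theory. arXiv:1901.09687.

[3] Boyer, R.S. and Moore, J S. (1991). MJRTY – a fast majority vote algorithm. Automated Reasoning: Essays in Honor of Woody Bledsoe. Kluwer, 105–117.

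[4] Dorfman, R. (1943). The detection of defective members of large populations. Ann. Math. Stat. 14, 436–440.

[5] Fischer, P., Klasner, N., and Wegener, I. (1999). On the cut-off point for combinatorial group testing. Discrete Appl. Math. 91, 83–92. Also Forschungsbericht Nr. 649, Univ. Dortmund, 1997.

[6] Hu, M.C., Hwang, F.K., and Wang, J.K. (1981). A boundary problem for group testing. SIAM J. Algebraic Discrete Methods 2, 81–87.

[7] Mazumdar, A. and Pal, S. (2021). Semisupervised clustering by queries and locally encodable source coding. IEEE Trans. Inform. Theory 67. arXiv:1904.00507.

[8] Riccio, L. and Colbourn, C.J. (2000). Sharper bounds in adaptive group testing. Taiwanese J. Math. 4, 669–673.

[9] Saks, M.E. and Werman, M. (1991). On computing majority by comparisons. Combinatorica 11, 383–387.

[10] Santha, M. and Vazirani, U.V. (1986). Generating quasi-random sequences from semi-random sources. Journal of Computer and System Sciences 33, 75–87.

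[11] Ungar, P. (1960). The cut-off point for group testing. Commun. Pure Appl. Math. 13, 49–54.
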